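# Stale Viewcounts and the Emergence of Thresholds in Online Content Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of video platforms are often modelled as following a threshold rule: they watch a content once its viewcount is high enough. Altman, De Pellegrini, El-Azouzi, Miorandi and Jimenez studied a mean-field game among such users and found a continuum of Wardrop equilibria. Their counter is live, and their players may only choose thresholds. We allow every policy and ask what happens if users see the platform as it was a moment ago. As in their game, users are identical and observe the viewcount but not the age of the content.

With a live counter, equilibria need not be thresholds and can lose an arbitrarily large factor in welfare. We show that an arbitrarily short lag δ, applied both to the count and to the listing of the content, makes the equilibrium unique and of threshold type. This holds for every nondegenerate prior, provided that the push curve φ satisfies uφ″(u) ≤ φ′(u). If φ is concave, this equilibrium earns the fraction 1 − δ/τ of the most that any policy can earn with a live counter, where τ is the lifetime of the content. Both conditions on φ are sharp. For linear push, under an explicit margin condition, we also prove uniqueness and near-optimality with Poisson arrivals.

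**Index Terms:** User-generated content, Video popularity, Wardrop equilibria, Delayed information, Price of anarchy.

## I. Introduction

Platforms for user-generated content print a viewcount next to each item, and visitors use it to decide what is worth their time. The number is hard to interpret. A modest count may belong to a poor old video or to an excellent new one. It also includes the views of people who themselves relied on the count.

Altman et al. [1] turned this situation into a game. *Push* users reach a content at a speed that reflects its quality. *Pull* users come across it at a random moment and see only its viewcount. The aim in [1] was to explain the threshold behaviour described in social science [2] as the outcome of rational play. However, thresholds are the only strategies considered there, and for an open set of parameters a whole interval of them are equilibria.

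That model assumes that the counter is live, and this assumption causes the multiplicity. A visitor is likely to find a counter where it moves slowly. Bad contents move more slowly than good ones, so a count that both can reach is bad news. If other visitors who see this count access the content, both counters speed up and the bad news is diluted. Accessing at a given count can therefore justify itself.

In this paper we ask whether thresholds emerge when the counter is slightly stale, and how well they serve the users.

*Novel contribution.* We allow arbitrary policies, any distribution of qualities, and a general push curve φ. Our results are as follows.

1. With a live counter and linear push, equilibria can prescribe access on an arbitrary measurable set of low counts. The price of anarchy is exactly 1 + μ/λ₀, where μ is the pull rate and λ₀ is the push rate that separates good from bad contents (Theorem 1).
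2. With a live counter, a threshold is optimal among all policies, in every instance, if and only if φ is concave (Theorem 2).
3. Suppose that count and listing are both stale, the prior is nondegenerate, and uφ″ ≤ φ′. Then the equilibrium is unique. It is a threshold, and its welfare tends to that of the best live threshold as the mean lag vanishes (Theorem 3). The condition on φ cannot be weakened (Theorem 4), and the lag in the listing cannot be dropped (Proposition 1).
4. For linear push, uniqueness and near-optimality persist with Poisson arrivals, under a margin condition that is exponentially small in the lag (Theorem 5).

Sec. II describes the model. Sec. III treats the live counter, Sec. IV the stale counter, and Sec. V finite populations. Sec. VI discusses earlier work and Sec. VII concludes.

## II. System Model

A content has lifetime τ and a type λ ∈ Λ = [λ₋, λ₊] ⊂ (0,∞), drawn from a prior π. Accessing it is worth v(λ), where v is bounded and measurable. For some λ₀ ∈ Λ we have v < 0 on λ < λ₀ (*bad* contents) and v > 0 on λ ≥ λ₀ (*good* contents). Both kinds have positive probability. We write v⁺ and v⁻ for the positive and negative parts of v.

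By age t the content has φ(λt) push views, where φ ∈ C²[0,∞), φ(0) = 0 and φ′ > 0. The linear and exponential cases of [1] are φ(u) = u and φ(u) = N(1 − e⁻ᵘ). The prior in [1] has *two types* λ_B < λ_G, with probabilities π_B, π_G and values −1, +1.

Pull users arrive at rate μ > 0. Each sees the platform as it was D time units earlier, where D is drawn independently for each user. A user arriving at age t > D sees the count at age t − D. A user arriving at age t ≤ D does not find the content, as happens when a search index is out of date. Put K(s) = P(D < s). We consider two kinds of counter.

- A *live* counter has D = 0.
- A *stale* counter has D ≥ δ for some δ > 0, with K log-concave and K(τ) > 0. Examples are a fixed lag, a uniform lag and a shifted exponential lag.

### Game model

*Players.* The players are the pull users. They observe the displayed count and nothing else.

*Strategies.* A policy is a measurable function σ: [0,∞) → [0,1], where σ(x) is the fraction of users who access on seeing x. This also covers populations whose members follow different rules. The threshold α is the policy 1{x ≥ α}. Under σ the viewcount satisfies

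$$X_\lambda(t)=\varphi(\lambda t)+\mu\int_0^t\sigma(X_\lambda(s))\,K(t-s)\,ds.\tag{1}$$

Let t_λ(x) be the age at which the count reaches x, or ∞ if it never does. For a stale counter, (1) is solved uniquely in time steps of length δ. For a live counter, t_λ is the unique solution of the Carathéodory equation t′ = 1/(λφ′(λt) + μσ(x)) with t(0) = 0. In both cases X_λ is Lipschitz on [0,τ], with speed at least

$$\eta=\min\{\lambda\varphi'(\lambda t):\lambda\in\Lambda,\ 0\le t\le\tau\}>0 .$$

*Utilities.* A tagged user who plays ρ against σ earns

$$U(\sigma,\rho)=\int v(\lambda)\int_0^\tau\rho(X_\lambda(s))K(\tau-s)\,ds\,d\pi=\int_0^\infty\rho(x)\,g_\sigma(x)\,dx,$$

where

$$g_\sigma(x)=\int v(\lambda)\,\frac{K(\tau-t_\lambda(x))}{\dot X_\lambda(t_\lambda(x))}\,d\pi .\tag{2}$$

For a live counter, two types and threshold policies, this is the utility of [1].

A policy σ is a *Wardrop equilibrium* if it is a best response to itself. Equivalently, σ = 1 a.e. where g_σ > 0 and σ = 0 a.e. where g_σ < 0. A count x is *displayed* if ∫K(τ − t_λ(x)) dπ > 0. Uniqueness is always meant up to null sets and counts that are not displayed.

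The *welfare* of σ is W(σ) = U(σ,σ). With a live counter, the threshold φ(c) has welfare

$$V(c)=\int v(\lambda)\,(\tau-c/\lambda)^+\,d\pi .$$

We set W\* = max_{c≥0} V(c). This number is positive and depends on neither μ nor φ.

We use two standard facts throughout. Ratios 0/0 are read as 0.

**Lemma 1.** *Let q, r ≥ 0 be bounded measurable functions on Λ, with r nondecreasing. Then*

$$\int vrq\,d\pi=r(\lambda_0)\int vq\,d\pi+\int|v|\,|r-r(\lambda_0)|\,q\,d\pi .\tag{3}$$

*In particular, ∫vq dπ ≥ 0 implies ∫vrq dπ ≥ 0. If ∫vq dπ > 0 and ∫rq dπ > 0, then ∫vrq dπ > 0.*

*Proof.* The identity holds because v·(r − r(λ₀)) ≥ 0. For the last claim, the first term in (3) is positive if r(λ₀) > 0, and the second is positive if r(λ₀) = 0. ∎

The second fact is that, for a nondecreasing log-concave function L,

$$L(a-w)/L(a)\ \text{ is nondecreasing in } a \text{ and nonincreasing in } w\ge0.\tag{4}$$

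## III. Live Viewcount

### A. Linear case

We first show how little the equilibrium condition guarantees when D = 0.

**Theorem 1.** *Let the counter be live and φ(u) = u.*

*i. Take two types with*

$$\frac{\pi_G}{\lambda_G}<\frac{\pi_B}{\lambda_B},\qquad\frac{\pi_G}{\lambda_G+\mu}>\frac{\pi_B}{\lambda_B+\mu}.$$

*Let A ⊂ [0,∞) be any measurable set, and let b be the final count of a bad content under the policy 1_A. Then accessing exactly on A ∪ [b,∞) is an equilibrium.*

*ii. For every prior, every equilibrium has W(σ) ≥ W\*/(1 + μ/λ₀). For all μ and λ₀, equality holds for some equilibrium of a two-type instance.*

*Proof.* i. Changing the policy above b does not change b. Both types display every x < b, and there

$$g_\sigma(x)=\frac{\pi_G}{\lambda_G+\mu\sigma(x)}-\frac{\pi_B}{\lambda_B+\mu\sigma(x)} .$$

This is positive where σ = 1 and negative where σ = 0. Above b only good contents are displayed, so g_σ ≥ 0.

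ii. Let c maximize V. If c = 0, the deviation ρ ≡ 1 earns W\*, and we are done. Otherwise put ℓ = c/τ and define y by ∫₀ʸ dx/(ℓ + μσ(x)) = τ. Since t_λ(y) = ∫₀ʸ dx/(λ + μσ(x)), we have

$$\tau-t_\lambda(y)=\Big(\tau-\frac c\lambda\Big)r(\lambda),\qquad r(\lambda)=\frac1\tau\int_0^y\frac{\lambda}{\lambda+\mu\sigma(x)}\,\frac{dx}{\ell+\mu\sigma(x)} .$$

The function r is nondecreasing, and r(λ) ≥ λ/(λ + μ). By (3), deviating to the threshold y earns at least r(λ₀)W\*. An equilibrium earns at least as much as any deviation, which gives the bound.

For equality, take λ_G = λ₀ and π_θ proportional to λ_θ + μ. Then σ ≡ 1 is an equilibrium, with welfare τ(π_G − π_B). On the other hand,

$$V(\lambda_B\tau)=\pi_G\tau(1-\lambda_B/\lambda_G)=(1+\mu/\lambda_G)\,\tau(\pi_G-\pi_B).\qquad∎$$

The inequalities in part i describe the interior of the region where [1, Thm. 1] finds a continuum of thresholds. In that region rationality puts no restriction on the set of low counts at which users access.

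### B. Saturating case

A planner might hope to beat thresholds, for instance by switching access on and off so as to drive good and bad contents apart. We show that this is impossible when the push curve is concave. Let M_λ = ∫₀^τ (1 − σ(X_λ(t))) dt be the time during which type λ is rejected.

**Lemma 2.** *If the counter is live and φ is concave, then λM_λ is nondecreasing in λ, for every policy.*

*Proof.* The function u_λ(x) = λt_λ(x) solves

$$u'=\frac1{\varphi'(u)+\mu\sigma(x)/\lambda},\qquad u(0)=0 .$$

The right side is locally Lipschitz in u and nondecreasing in λ. So for λ < λ′ the comparison theorem gives u_λ ≤ u_{λ′} wherever both are defined. Moreover,

$$\lambda M_\lambda=\int_0^{X_\lambda(\tau)}\frac{1-\sigma(x)}{\varphi'(u_\lambda(x))+\mu\sigma(x)/\lambda}\,dx .$$

By concavity, the integrand for λ′ is at least the integrand for λ. This proves the claim if X_{λ′}(τ) ≥ X_λ(τ).

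Otherwise φ(λ′τ) + μ(τ − M_{λ′}) < φ(λτ) + μ(τ − M_λ). Then M_{λ′} > M_λ, and the claim holds again. ∎

**Theorem 2.** *Let the counter be live.*

*i. If φ is concave, then for every policy there is a threshold under which each good type is accessed for at least as long, and each bad type for at most as long. Hence max_σ W(σ) = W\*.*

*ii. If φ is not concave, then for every μ there is a two-type instance in which some policy has W(σ) > W\*.*

*Proof.* i. Put c = λ₀M_{λ₀}. The threshold φ(c) rejects type λ for time min(τ, c/λ). By Lemma 2, M_λ ≥ c/λ for good types, and M_λ ≤ min(τ, c/λ) for bad types.

ii. Choose 0 < u₀ < u₁ with φ″ > 0 on [u₀,u₁]. Write φ(u₀) = a and φ(u₁) = a + 2γ. Take λ_B = 1, λ_G = 2, π_G = 2/3 and τ = u₁. Then W\* = τ/3, and every policy has

$$W=\tfrac13(\tau+M_B-2M_G).$$

Let users reject on [0,a) ∪ [a+γ, a+2γ) and access elsewhere. At count a + γ, type θ has P_θ = φ(u) push views, where u solves φ(u) + (μ/λ_θ)(u − u₀) = a + γ. Thus a < P_B < P_G < a + γ. Both types reach a + 2γ by age τ, so

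$$\lambda_\theta M_\theta=u_0+\varphi^{-1}(P_\theta+\gamma)-\varphi^{-1}(P_\theta).$$

Since φ⁻¹ is strictly concave on [a, a+2γ], we get 2M_G < M_B. Hence W > W\*. The strict inequality survives small changes of the prior. ∎

Under concave push, then, no amount of pull traffic raises the attainable welfare. Rounding, capping or randomizing the current count cannot raise it either, because the users' response to any such display amounts to a policy σ.

## IV. Stale Viewcount

### A. The equilibrium

Throughout this section the counter is stale. Define

$$F(c)=\int\frac{v(\lambda)}{\lambda}\,K(\tau-c/\lambda)\,d\pi .$$

If nobody has accessed yet, the gain (2) at count φ(c) is F(c)/φ′(c). Since K is left-continuous, the set of c ≥ 0 with ∫K(τ − c/λ) dπ > 0 is an interval [0, c̄).

We call the prior *nondegenerate* if F does not vanish identically on any open subinterval of [0, c̄). For two types and a fixed lag, this means π_G/λ_G ≠ π_B/λ_B.

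**Lemma 3.** *For a nondegenerate prior there is c\* ∈ [0, c̄) such that F < 0 on [0, c\*), F(c\*) ≥ 0, and F > 0 on (c\*, c̄).*

*Proof.* Let c < c′ < c̄. By (4), K(τ − c′/λ)/K(τ − c/λ) is nondecreasing in λ. By Lemma 1, F(c) ≥ 0 implies F(c′) ≥ 0, and F(c) > 0 implies F(c′) > 0.

Put T = τ − ess inf D, so that K(τ − c/λ) > 0 exactly when c < λT. For c < λ₀T,

$$F(c)\ge K(\tau-c/\lambda_0)\Big[\int_{\lambda\ge\lambda_0}\frac v\lambda\,d\pi-\int_{c/T<\lambda<\lambda_0}\frac{|v|}\lambda\,d\pi\Big],$$

which is positive for c close to λ₀T. Let c\* = inf{c : F(c) > 0}. Right-continuity gives F(c\*) ≥ 0. If F(c) ≥ 0 for some c < c\*, then F vanishes on (c, c\*), which is excluded. ∎

Let σ\* be the threshold α\* = φ(c\*). The next lemma shows that access at a given count can no longer justify itself.

**Lemma 4.** *If two policies agree a.e. on [0,y], then their gains (2) agree a.e. on [0, y + ηδ].*

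*Proof.* Since K(s) = 0 for s ≤ δ, equation (1) expresses X_λ(t) through the values of σ(X_λ(s)) for s ≤ t − δ. Null sets of counts correspond to null sets of times. By induction over time steps of length δ, the two trajectories of type λ agree up to age min(τ, t_λ(y) + δ). Either this is the whole lifetime, or the count has reached y + ηδ by then. ∎

The main step is to show that users who have started to access never want to stop. Pull views reach different types at different counts and distort their speeds unequally. The following condition ensures that the distortion is always good news:

$$u\,\varphi''(u)\le\varphi'(u)\qquad\text{for all }u\ge0.\tag{S}$$

It says that φ′(u)/u is nonincreasing, and every concave φ satisfies it.

**Lemma 5.** *Assume (S) and a nondegenerate prior. Under σ\*, the gain (2) is negative at every x < α\* and positive at every displayed x > α\*.*

*Proof.* The first claim follows from Lemma 3. For the second, write c = c\* and g for the gain under σ\*. Let H(w) = ∫₀ʷ K, with H(w) = 0 for w ≤ 0. Under σ\*,

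$$X_\lambda(t)=\varphi(\lambda t)+\mu H(t-c/\lambda).$$

We use this formula for all t ≥ 0, and take left derivatives in (2). Fix x > α\*. Put w_λ = t_λ(x) − c/λ > 0 and u_λ = c + λw_λ, so that

$$x=\varphi(u_\lambda)+\mu H(w_\lambda).\tag{5}$$

The speed at x, divided by λ, is s_λ = φ′(u_λ) + μK(w_λ)/λ.

*Step 1: if λ < λ′ then s_λ ≥ s_{λ′}, with equality only if K(w_λ) = K(w_{λ′}) = 0.*

The expression φ(c + λw) + μH(w) is strictly increasing in both λ and w. Hence w_λ > w_{λ′}, and then (5) gives u_λ ≤ u_{λ′}.

Let J(w) = wK(w) − H(w), which is nonnegative and nondecreasing. Using 1/λ = w_λ/(u_λ − c) and (5), we obtain

$$s_\lambda=\psi(u_\lambda,y_\lambda),\qquad\psi(u,y)=\varphi'(u)+\frac{y-\varphi(u)}{u-c},\qquad y_\lambda=x+\mu J(w_\lambda).$$

Here y_λ ≥ y_{λ′} ≥ x. For u ∈ [u_λ, u_{λ′}) we have φ(u) < x, so (S) gives

$$\partial_u\psi(u,y_{\lambda'})=\varphi''(u)-\frac{\varphi'(u)}{u-c}-\frac{y_{\lambda'}-\varphi(u)}{(u-c)^2}<0 .$$

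Therefore

$$s_{\lambda'}\le\psi(u_\lambda,y_{\lambda'})\le s_\lambda ,$$

and the first inequality is strict unless u_λ = u_{λ′}. In that case H(w_λ) = H(w_{λ′}), so K vanishes on (w_{λ′}, w_λ). By monotonicity and left-continuity it vanishes at both endpoints.

*Step 2: the sign of g.* We have g(x) = ∫v q r₁r₂ dπ, where

$$q=\frac{K(\tau-c/\lambda)}\lambda,\qquad r_1=\frac{K(\tau-c/\lambda-w_\lambda)}{K(\tau-c/\lambda)},\qquad r_2=\frac1{s_\lambda}.$$

The factor r₁ is nondecreasing by (4), and r₂ is nondecreasing by Step 1. Since ∫vq dπ = F(c) ≥ 0, Lemma 1 gives g(x) ≥ 0.

Suppose that x is displayed and g(x) = 0. By Lemma 1, F(c) = 0, and r₁r₂ equals a positive constant on a set E of full measure for q dπ. The set E has more than one point, because F(c) = 0 and v never vanishes. Both factors are nondecreasing, so r₂ is constant on E.

By Step 1, K(w_λ) = 0 on E, and so (5) gives u_λ = φ⁻¹(x) there. Hence g(x) = F(c′)/φ′(c′) with c′ = φ⁻¹(x) ∈ (c\*, c̄). This is positive by Lemma 3, a contradiction. ∎

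**Theorem 3.** *Let the counter be stale, let φ satisfy (S), and let the prior be nondegenerate.*

*i. The threshold α\* is the unique Wardrop equilibrium among all policies. It does not depend on μ. Iterated best responses reach it from any initial policy in finitely many rounds.*

*ii. Its welfare is at least W\* − E[D]∫v⁺ dπ. For a fixed lag δ it equals (1 − δ/τ)W\*.*

*Proof.* i. By Lemma 5, σ\* is an equilibrium. The counts displayed under σ\* form a bounded interval [0, x̄).

Suppose σ agrees with σ\* a.e. on [0,y]. By Lemmas 4 and 5, every best response to σ agrees with σ\* a.e. on [0, min(y + ηδ, x̄)]. The hypothesis is vacuous for y = 0. So after ⌈x̄/(ηδ)⌉ rounds, every sequence of best responses agrees with σ\* a.e. on [0, x̄]. Such a policy gives the same times t_λ(x̄), so it displays no count beyond x̄. An equilibrium is a best response to itself, and uniqueness follows.

ii. The threshold φ(c) has welfare ∫v(λ)H(τ − c/λ) dπ. This is Lipschitz in c with derivative −F(c) a.e., so c\* maximizes it. Since H(s) = E(s − D)⁺ lies between s⁺ − E[D] and s⁺, evaluating at a maximizer of V gives the bound. For a fixed lag, the welfare of φ(c) is (1 − δ/τ)V(c/(1 − δ/τ)), whose maximum is (1 − δ/τ)W\*. ∎

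The lag aligns private and social incentives. A user who sees a count just above the threshold knows that only push users have contributed to it, so she weights type λ by 1/λ. A planner who moves the threshold uses the same weights. For concave φ, Theorem 2 shows that the resulting welfare is close to the live optimum over all policies.

In both the linear and exponential models of [1], a fixed lag gives

$$\alpha^*=\begin{cases}0&\text{if }\pi_G/\lambda_G>\pi_B/\lambda_B,\\ \varphi(\lambda_B(\tau-\delta))&\text{if }\pi_G/\lambda_G<\pi_B/\lambda_B.\end{cases}$$

For example, take linear push with λ_B = 1, λ_G = 2, μ = 100 and π_G = 0.51. The live counter has an equilibrium with welfare 0.02τ. With any fixed lag, the only equilibrium has welfare 0.255(τ − δ).

### B. Viral push case

Sigmoid viewcounts are observed in [1, Remark 1] but left out of the analysis there. Condition (S) determines exactly which push curves guarantee thresholds.

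**Theorem 4.** *If (S) fails, there is a nondegenerate two-type instance in which no threshold is an equilibrium, for the live counter and for all sufficiently small fixed lags.*

*Proof.* Let u₀φ″(u₀) > φ′(u₀), and put x₀ = φ(u₀). Let u(m,x) solve φ(u) + mu = x, and set h(m,x) = φ′(u(m,x)) + m. Then

$$\partial_mh(0,x_0)=1-u_0\varphi''(u_0)/\varphi'(u_0)<0 .$$

Take λ_B = 1, λ_G = 2 and τ = u₀ + 1. Take μ so small that h(μ,x₀) < h(μ/2,x₀). Choose the prior so that

$$1<\frac{\pi_G/\lambda_G}{\pi_B/\lambda_B}<\frac{h(\mu/2,x_0)}{h(\mu,x_0)} .$$

Under a positive threshold, small counts are rejected although their gain is positive. Under the threshold 0 with lag δ ≥ 0, we have X_λ(t) = φ(λt) + μ(t − δ)⁺. For x near x₀ and small δ, both types reach x at an age in (δ, τ − δ). Hence

$$g(x)=\frac{\pi_G/\lambda_G}{h(\mu/2,\,x+\mu\delta)}-\frac{\pi_B/\lambda_B}{h(\mu,\,x+\mu\delta)}<0,$$

although these counts are accessed. ∎

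**Corollary 1.** *Consider the Bass curve [3], φ(u) = N(1 − e⁻ᵘ)/(1 + κe⁻ᵘ), where κ ≥ 0 is the ratio of imitation to innovation. A threshold is optimal in every live instance if and only if κ ≤ 1. Every nondegenerate stale instance has a threshold as its unique equilibrium if and only if*

$$\kappa\le(2+\sqrt3)\,e^{\sqrt3}\approx21.09 .$$

*Proof.* We have φ″/φ′ = (κ − eᵘ)/(κ + eᵘ), so φ is concave exactly when κ ≤ 1. Condition (S) reads κ(u − 1) ≤ eᵘ(u + 1). On u > 1, the function eᵘ(u + 1)/(u − 1) is smallest at u = √3. Now apply Theorems 2–4. ∎

### C. Early listing

It matters that the listing is delayed along with the count. Consider the variant in which a user arriving at age t ≤ D finds the content with a blank counter and may access it.

**Proposition 1.** *In this variant, let φ be concave and suppose that ∫v(λ)/(λφ′(0) + μ) dπ > 0. Then always accessing is the unique equilibrium.*

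*Proof.* Put q = 1/(λφ′(0) + μ). A blank counter is equally likely for all types, and ∫v dπ > 0 by Lemma 1 with r = 1/q. So users access on seeing a blank. This adds to (1) a nondecreasing term that does not depend on the rest of the policy, and Lemma 4 remains valid.

Under σ ≡ 1 we have X_λ(t) = φ(λt) + μt. Thus t_λ(x) decreases in λ, and u_λ = λt_λ(x) increases in λ. The gain is ∫vqr dπ, with

$$r=K(\tau-t_\lambda(x))\,\frac{\lambda\varphi'(0)+\mu}{\lambda\varphi'(u_\lambda)+\mu}.$$

Since φ′(u_λ) is nonincreasing in λ and at most φ′(0), the function r is nondecreasing. So the gain is positive at every displayed count. The induction in Theorem 3 gives uniqueness. ∎

No live equilibrium earns less than always accessing, since that deviation is always available. In the setting of Theorem 1.i, a short lag therefore selects nearly the best outcome if the listing is delayed, and the worst equilibrium outcome if it is not.

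## V. Finite Populations

The abrupt change at δ = 0 raises the question of how short the lag can be when views are discrete. We address it for linear push and a fixed lag 0 < δ < τ.

Push and pull users now arrive in independent Poisson streams of rates λ and μ. The count starts at 0 and jumps with intensity λ + μσ(X(t − δ))1{t > δ}. Put T = τ − δ. Let O_λ(k) be the expected time that the count spends at k before age T. Equilibrium and welfare are defined as before, with gain g_σ(k) = ∫v(λ)O_λ(k) dπ.

Let p_k(y) = e⁻ʸyᵏ/k!, and let Γ_k be a sum of k independent unit exponentials. Without pull views, the expected time at k is

$$o_k(\lambda)=\int_0^Tp_k(\lambda t)\,dt=P(\Gamma_{k+1}<\lambda T)/\lambda .$$

Define

$$R_k=\frac{\int v^+o_k\,d\pi}{\int v^-o_k\,d\pi},\qquad y_1=\frac{\lambda_-^2\,\delta}{\lambda_-+\mu},\qquad\varepsilon=e^{-y_1}.$$

The quantity (k+1)o_{k+1}/o_k is the mean of the density proportional to p_k on [0, λT], so it increases with λ. Lemma 1, applied to v⁺ − R_k v⁻, then shows that R_k is nondecreasing in k.

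**Lemma 6.** *If two policies agree below k, their values O and O′ of O_λ(k) satisfy O ≥ (1 − ε)O′.*

*Proof.* Condition on the path up to the time it hits k, which has the same law under both policies. Let S(w) be the probability of remaining at k for a further time w. On [0,δ], S is the same under both policies. The jump intensity is at least λ, so under either policy

$$\int_\delta^\infty S\le\frac{S(\delta)}\lambda,\qquad\int_0^\delta S\ge S(\delta)\,\frac{e^{\lambda\delta}-1}\lambda .$$

If at most δ time remains before T, the two conditional expectations coincide. Otherwise their common part ∫₀^δ S is at least a fraction 1 − e^{−λδ} ≥ 1 − ε of each. ∎

**Theorem 5.** *Suppose that an integer n ≥ 0 satisfies R_n > (1 − ε)⁻³ and, if n ≥ 1, R_{n−1} < (1 − ε)³.*

*i. The threshold n is the unique equilibrium.*

*ii. Its welfare is at least that of any {0,1}-valued policy with a live counter, minus δ∫v⁺ dπ.*

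*Proof.* i. Let σ agree with the threshold n below k. We show that g_σ(k) < 0 if k < n, and g_σ(k) > 0 if k ≥ n. Existence follows at once, and uniqueness follows by induction on k.

If k < n, Lemma 6 gives

$$g_\sigma(k)\le(1-\varepsilon)^{-1}\int v^+o_k\,d\pi-(1-\varepsilon)\int v^-o_k\,d\pi<0 .$$

Now let k = n + j with j ≥ 0. Let O\* refer to the threshold policy, and put ṽ = v⁺ − (1 − ε)⁻²v⁻. By Lemma 6 it suffices to prove ∫ṽ O\*_λ(n+j) dπ > 0.

Under the threshold, the count hits n at age Γ_n/λ. The number of further views in the next w time units is independent of that age, and is Poisson with mean y = λw + μ(w − δ)⁺. Changing variables from w to y gives

$$O^*_\lambda(n+j)=\int_0^\infty p_j(y)\,b_y(\lambda)\,dy,\qquad b_y(\lambda)=\frac{P\big(\Gamma_n<\lambda(T-w_\lambda(y))\big)}{\lambda+\mu1\{y>\lambda\delta\}},$$

where w_λ(y) = min{y/λ, (y + μδ)/(λ + μ)}.

*Claim: if z ≤ y₁ and y > z, then b_y/b_z is nondecreasing in λ.*

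Since y₁ < λδ, we have b_z = P(Γ_n < a_λ)/λ with a_λ = λT − z. Both b_y and b_z vanish where a_λ ≤ 0. Put d_λ = w_λ(y) − z/λ ≥ 0, which is continuous in λ. Where y ≤ λδ it equals (y − z)/λ. Where y > λδ its derivative is

$$-\frac{w_\lambda(y)}{\lambda+\mu}+\frac z{\lambda^2}\le-\frac\delta{\lambda+\mu}+\frac{y_1}{\lambda^2}\le0 .$$

So d_λ is nonincreasing. Where a_λ > 0, the number θ_λ = (1 − d_λ/(T − z/λ))⁺ is therefore nondecreasing in λ, and

$$\frac{b_y}{b_z}=\frac{\lambda}{\lambda+\mu1\{y>\lambda\delta\}}\cdot\frac{P(\Gamma_n<\theta_\lambda a_\lambda)}{P(\Gamma_n<a_\lambda)} .$$

The first factor is nondecreasing. The function s ↦ P(Γ_n < eˢ) is log-concave: it is constant for n = 0, and log Γ_n has a log-concave density for n ≥ 1. By (4), the second factor is nondecreasing too. This proves the claim.

Let Φ(y) = ∫ṽ b_y dπ. We have o_n = λ⁻¹∫₀^∞ e⁻ʸP(Γ_n + y < λT) dy, and the probability in this integral is nonincreasing in y. Hence ∫₀^{y₁} e⁻ʸb_y dy lies between (1 − ε)o_n and o_n. The hypothesis on R_n now gives

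$$\int_0^{y_1}e^{-y}\Phi(y)\,dy>0 .$$

Let y₀ = inf{z ≤ y₁ : Φ(z) > 0}. Then Φ ≤ 0 below y₀. By the claim and Lemma 1, Φ ≥ 0 above y₀. Consequently

$$\int_0^\infty y^je^{-y}\Phi\,dy\ \ge\ y_0^{\,j}\int_0^{y_1}e^{-y}\Phi\,dy+\int_0^{y_1}|y^j-y_0^{\,j}|\,e^{-y}|\Phi|\,dy .$$

The first term is positive for j = 0, and the second is positive for j ≥ 1. This proves part i.

ii. Put G_j = ∫v o_j dπ. Since Σ_j o_j = T, the threshold n has welfare Σ_{j≥n} G_j = Σ_j G_j⁺.

Take a {0,1}-valued policy with a live counter, and list its rejected counts as k₀ < k₁ < ⋯. Their holding times are independent exponentials of rate λ. Let B_j be the total holding time of the accessed counts below k_j. It is an independent sum of a fixed number of exponentials of rate λ + μ. The expected time at k_j before age T is

$$\int_0^Tp_j(\lambda s)\,P(B_j<T-s)\,ds=o_j(\lambda)\,r_j(\lambda),\qquad r_j(\lambda)=P(B_j+S_j<T),$$

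where S_j is independent of B_j and has density proportional to sʲe^{−λs} on [0,T]. Set r_j = 0 if k_j does not exist.

Both B_j and S_j decrease stochastically in λ, so r_j is nondecreasing. By (3), the welfare earned before age T is

$$\sum_j\int v\,o_j(1-r_j)\,d\pi\le\sum_j(1-r_j(\lambda_0))\,G_j\le\sum_jG_j^+ .$$

The last δ units of the lifetime add at most δ∫v⁺ dπ. ∎

The hypothesis only excludes near-ties in the posterior. For instance, if μ = λ₋ and the slowest content receives on average 30 push views during the lag, then ε = e⁻¹⁵ < 10⁻⁶.

## VI. Related Works

The push–pull game and its threshold equilibria are due to Altman et al. [1], who consider neither other policies, nor welfare, nor lags. The later paper [4] studies competition between content providers.

Debo, Parlour and Rajan [5] study customers who infer quality from the length of a queue, and find an equilibrium that is not a threshold but has a single "hole". Guarino, Harmgart and Huck [6] and Monzón and Rapp [7] study social learning by agents who do not know their position in the sequence. Their questions concern cascades and long-run learning from private signals.

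The closest recent work is by Antić and Pei [8]. In their steady-state model, agents see how many of the last m predecessors adopted. They show that imitation by uninformed agents can be self-reinforcing, and that the equilibrium with the most imitation is then the best one. A cumulative counter behaves differently. Under concave push, imitation cannot raise the attainable welfare, and universal access, whenever it is a live equilibrium, is the worst one.

The idea that an arbitrarily small lag can eliminate self-fulfilling equilibria is due to Adserà and Ray [9], in a model of agglomeration. Lemma 4 is an instance of that principle. In their setting the lag ties the outcome to history and can preserve a coordination failure, which Proposition 1 echoes. The principle alone says nothing about the shape or welfare of the surviving equilibrium, which are the subject of Lemmas 2 and 5. Delayed information has also been studied in queues, where it can cause oscillations [10].

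Lemma 1 and the sign argument in Theorem 5 are standard single-crossing tools [11]. The type-by-type comparison in Theorem 2 follows the spirit of Lehmann's ordering of experiments [12]. To our knowledge, the two curvature characterizations, the price of anarchy, and the selection of a nearly optimal threshold by a lag are new.

## VII. Conclusions

With a live viewcount, rational users need not follow thresholds, and they can lose almost all the value of the counter. Delaying both the count and the listing leaves a single threshold equilibrium, for nondegenerate priors and push curves with uφ″ ≤ φ′. For concave push, a fixed lag δ costs only the fraction δ/τ of the best live welfare. The platform needs to know neither the prior nor which views came from pull users.

Our results assume identical pull users who cannot see the age of the content, and types that differ only in the speed of a common push curve. The welfare benchmark is the live counter, and we have not determined whether a coordinated, non-equilibrium policy could exploit the lag to exceed it. Users with different costs, and counters refreshed in periodic batches, also remain open.
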